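\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}
\newcommand{\step}[2]{\par\medskip\textsc{Step #1} \textit{(#2).}\ }
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{d_\diamond}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Robustness of quantum process tomography]{Robustness of quantum process tomography:\\ optimal channel learning from devices with quantum memory}
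\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study tomography of a quantum channel when the device implementing it carries an arbitrary quantum memory, which may entangle its uses. We count uses of the device and take the learner's own operations to be noiseless. Suppose that, for every state of the memory, each use is within diamond distance $\eps$ of a target channel with input dimension $a$ and output dimension $b\ge2$. We show that $n$ uses give expected diamond error at most $\eps+O(ab/\sqrt n)$. The second term is the optimal noiseless rate, and the coefficient of $\eps$ cannot be lowered. For $a=b=d$, error $\eps+\delta$ therefore takes $O(d^4/\delta^2)$ uses, where the known guarantee for devices with memory takes $\widetilde O(d^6/\delta^2)$. If $a\le b$ and the Kraus operators of all the channels the device can apply span at most $r$ dimensions, the second term improves to $O(\sqrt{rab/n})$. If the target is a unitary, or more generally has Kraus rank $a/b$, a second protocol has error $O(\eps+a^2/n)$, with no restriction on the rank of the noise. Thus the Heisenberg limit, with its optimal dependence on the dimension, survives non-Markovian noise down to the noise floor. Our main tool is an exact expansion of the dependence of a collective tomographic measurement on a single register.
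\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The optimal protocols for learning quantum states and channels process many samples jointly, and their analysis relies on the samples being independent and identical. Visnevskyi and Man\v{c}inska \cite{VM} asked whether such protocols survive when this assumption fails. They proved that spectrum estimation by weak Schur sampling does: noise of size $\eps$ on each copy adds only $\eps$ to the error. They left open the corresponding questions for state tomography and for the collective measurements used in process tomography.

We treat process tomography, which contains state tomography as the case of a trivial input. We allow noise that acts through a quantum memory of the device. Such non-Markovian noise arises whenever a gate is coupled to a bath that is not reset between uses, and it is a standard model in the theory of fault tolerance \cite{TB}.

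\subsection*{Setup}
Let $\Lambda$ be an unknown channel with input dimension $a$ and output dimension $b\ge2$. The task is to estimate it in diamond distance, $\dd(\Lambda,\Lambda')=\frac12\|\Lambda-\Lambda'\|_\diamond$. For identical uses the cost is understood. A channel of Kraus rank at most $r$ can be learned to error $\delta$ from $O(rab/\delta^2)$ uses \cite{MB,CGOYZ}, which is optimal for $rb\ge2a$ \cite{CGOYZ}. A general channel has $r=ab$. Every channel satisfies $rb\ge a$, and those with $rb=a$ are called \emph{boundary channels}. They include the unitaries, and their cost drops to the Heisenberg limit $\Theta(a^2/\delta)$ \cite{HKOT,CGOYZ,HLSZY}. The remaining range is treated in \cite{CO}.

In our setting, the $k$-th use of the device is an arbitrary channel acting jointly on the input and on a hidden memory. If the memory is in the state $\mu$, the use acts on a fresh input as a channel $\Lambda_{k,\mu}$. We call the device \emph{$\eps$-noisy for $\Lambda$} if $\dd(\Lambda_{k,\mu},\Lambda)\le\eps$ for all $k$ and $\mu$.

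\subsection*{Motivation of the problem}
A learner who measures after every use can handle memory by a martingale argument \cite{Zam}. However, a learner without quantum storage needs $\Theta(a^3b^3/\delta^2)$ uses for a general channel, even without noise \cite{BGM}. The optimal protocols store all outputs and measure once. They have no intermediate outcomes on which to condition, and the stored state may be entangled across uses, so it cannot be reduced to product states by convexity.

The Wasserstein method of \cite{VM} allows entangled inputs, but it measures the noise on a register in trace distance. Applied to Choi states this loses a factor of $a$ in diamond distance, and the loss is real (Proposition~\ref{prop:weak}). At the Heisenberg limit there is a further difficulty. The protocol must keep coherence across uses, while at the target precision $\delta\approx\eps$ the accumulated noise $n\eps\approx a^2$ is large.

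\subsection{Our results}

\begin{result}[General channels; Theorem~\ref{thm:main} and Proposition~\ref{prop:optimal}]
There is a non-adaptive protocol which, from $n$ uses of any device that is $\eps$-noisy for $\Lambda$, outputs a channel $\hat\Lambda$ with
\[
\E\,\dd(\hat\Lambda,\Lambda)\le\eps+O(ab/\sqrt n).
\]
The coefficient of $\eps$ and the order of the second term are optimal. If $a\le b$ and the Kraus operators of all the $\Lambda_{k,\mu}$ lie in an unknown space of known dimension $r$, the second term can be replaced by $O(\sqrt{rab/n})$.
\end{result}

This follows from a statement with no closeness promise. For every device, $\hat\Lambda$ can be coupled with random memory states $\mu_1,\dots,\mu_n$ so that its expected distance from $\frac1n\sum_k\Lambda_{k,\mu_k}$ is $O(ab/\sqrt n)$.

The measurement is a known one: up to normalisation, it is the pretty good measurement underlying \cite{HHJWY,PSTW,MB}. Its outcome is a positive matrix $W$. The new ingredient is a description of how the law of $W$ changes when one register is added (Lemma~\ref{lem:expansion}). After a suitable smoothing, the outcome moves by the state of the new register conditioned on the old outcome, up to an error that is small in diamond norm (Lemma~\ref{lem:slot}). If registers are added in temporal order, that conditional state is the Choi state of some $\Lambda_{k,\mu}$.

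\begin{result}[Heisenberg limit; Theorem~\ref{thm:heis} and Proposition~\ref{prop:optimal}]
Let $\Lambda$ be a boundary channel, for example a unitary. There is an adaptive protocol which, from $n$ uses of any device that is $\eps$-noisy for $\Lambda$, outputs a boundary channel $\hat\Lambda$ with
\[
\E\,\dd(\hat\Lambda,\Lambda)=O(\eps+a^2/n).
\]
The channels $\Lambda_{k,\mu}$ may have any Kraus rank. Both terms are optimal up to constants.
\end{result}

Here every probe is rotated under the control of one matrix-valued pointer, sent through the device, and rotated back. The error of the current estimate shifts the momentum of the pointer. We show that the Laplace transform of the momentum is a positive mixture of quantities that can be bounded one use at a time. Neither protocol needs to know $\eps$.

One case is not settled by these results: a target of low Kraus rank that is not a boundary channel, with noise of high rank. There we obtain the rate $O(\eps+\sqrt{rab/n})$ in trace distance between Choi states (Corollary~\ref{cor:norms}), but not in diamond distance.

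\subsection{Applications}

\textit{Gates coupled to a bath.} Let each use apply $\Lambda$ and then a unitary $e^{-iH_k}$ on the output and a bath, with $\|H_k\|_\infty\le\eps$. The bath may have any size and any dynamics of its own. This device is $\eps$-noisy. In particular, a $d$-dimensional unitary gate can be calibrated to error $O(\eps)$ with $O(d^2/\eps)$ uses and no reset of the bath.

\textit{Faulty uses.} Theorem~\ref{thm:main} allows a different noise level at each use. If $\gamma n$ uses at unknown fixed times behave arbitrarily, and share a quantum memory, the error bound grows by at most $\gamma$.

\textit{Sources of states.} For $a=1$, Corollary~\ref{cor:norms} gives tomography of rank-$r$ states with error $2\eps+O(\sqrt{rb/n})$ from an $\eps$-noisy source with quantum memory. Sources without memory are the product model of \cite{VM}. For them, Theorem~\ref{thm:main} also gives the bound on learning the average state that was asked for in \cite{DFMO}.

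\subsection{Connections to existing work}

\textit{Learning without identical samples.} The closest result is Zambrano's \cite{Zam}. It shows that projected least squares learns the time-averaged channel of an adaptive $d$-dimensional device from $\widetilde O(d^6/\delta^2)$ separately measured uses. For collective measurements on states, \cite{VM} treats the spectrum and \cite{DFMO} treats certification on product inputs. The reduction of \cite{FKMO} applies to arbitrary input states at a polynomial cost. Table~\ref{tab} summarises the comparison.

\textit{Origins of the techniques.} Changing one register at a time follows \cite{VM,DMTL}, and the smoothing follows Lindeberg's method. The shape of our smoothing comes from optimal design theory \cite{KW}. That isotropic errors in a purified Choi state are harmless in diamond norm is due to Mele and Bittel \cite{MB}. Reading a matrix from the momentum of a pointer is a form of Jordan's gradient estimation \cite{Jor}, used for tomography in \cite{vACGN}. The schedule that halves the error in each round is that of \cite{HKOT}. The algebra in Section~\ref{sec:algebra} is the basic construction of Jones \cite{Jon}.

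\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Target & Samples & Number of samples & Error\\
\midrule
\cite{VM} & spectrum of a state & product or Wasserstein noise & $O(d^2/\delta^2)$ & $\eps+\delta$\\
\cite{MB,CGOYZ} & channel & identical & $O(d^4/\delta^2)$ & $\delta$\\
\cite{HKOT} & unitary & identical & $O(d^2/\delta)$ & $\delta$\\
\cite{Zam} & channel & with memory & $\widetilde O(d^6/\delta^2)$ & $\eps+\delta$\\
\midrule
Theorem~\ref{thm:main} & channel & with quantum memory & $O(d^4/\delta^2)$ & $\eps+\delta$\\
Theorem~\ref{thm:heis} & unitary & with quantum memory & $O(d^2/\delta)$ & $O(\eps)+\delta$\\
\bottomrule
\end{tabular}
\medskip
\caption{Guarantees in dimension $d$.}\label{tab}
\end{table}

\subsection*{Organisation}
Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:setup} defines the model. Sections~\ref{sec:main} and~\ref{sec:heis} prove the two results. Section~\ref{sec:lower} shows their optimality and rules out two weaker promises. Section~\ref{sec:open} lists open questions.

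\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_p$ is the Schatten norm. The output system is $B=\C^b$, the reference system is $R=\C^a$, and $D=ab$. An operator on $R$ is also regarded as an operator on $B\otimes R$. The normalised Choi operator of a map $\Phi$ is $J(\Phi)=(\Phi\otimes\id)(\psi)$, where $\psi=|\psi\rangle\langle\psi|$ is the standard maximally entangled state. A \emph{Choi state} is a $\sigma\ge0$ with $\tr_B\sigma=I/a$.

\subsection{The diamond norm}
For an operator $Z$ on $B\otimes R$, and an operator $U$ with values in $B\otimes R$, put
\[
\|Z\|_\diamond=a\max_{\|X\|_2,\|Y\|_2\le1}\|XZY\|_1,
\qquad
\|U\|_\star=\bigl(a\,\|\tr_BUU^\dagger\|_\infty\bigr)^{1/2},
\]
where $X,Y$ act on $R$. Then $\|J(\Phi)\|_\diamond=\|\Phi\|_\diamond$ \cite[Sec.~3.3]{Wat}. The quantity $\|U\|_\star$ is $\sqrt a$ times the operator norm of $U$ rearranged into a matrix with $a$ rows, so it is a norm. A Choi state has $\|\sigma^{1/2}\|_\star=1$.

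\begin{lemma}\label{lem:diamond}
\begin{enumerate}
\item[(i)] $\|Z\|_1\le\|Z\|_\diamond=\|Z^\dagger\|_\diamond\le a\|Z\|_1$.
\item[(ii)] For Hermitian $Z$, both $a\|\tr_BZ\|_\infty$ and $\frac ab\|Z\|_\infty$ are at most $\|Z\|_\diamond$.
\item[(iii)] $\|UV^\dagger\|_\diamond\le\|U\|_\star\|V\|_\star$, with equality if $U=V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the lower bound in (i) take $X=Y=I/\sqrt a$; the rest of (i) is immediate. For the first bound in (ii) take $X=Y$ to be a rank-one projector. For the second, every unit vector $\xi\in B\otimes R$ is fixed by a projector $X$ on $R$ of rank at most $b$, so $|\langle\xi|Z|\xi\rangle|\le\|XZX\|_1\le\frac ba\|Z\|_\diamond$. For (iii) use $\|XUV^\dagger Y\|_1\le\|XU\|_2\|Y^\dagger V\|_2$ and $\|XU\|_2^2=\tr[X^\dagger X\tr_BUU^\dagger]$. Equality follows from (ii).
\end{proof}

\subsection{Gaussian matrices}
A \emph{Ginibre matrix} $\Gamma$ has independent circular complex Gaussian entries with $\E|\Gamma_{xy}|^2=1$.

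\begin{lemma}\label{lem:gauss}
Let $Y$ be a fixed matrix and $p\ge1$.
\begin{enumerate}
\item[(i)] If $\Gamma$ has $\ell$ rows, then $(\E\|\Gamma Y\|_\infty^p)^{1/p}\le C(\|Y\|_2+\sqrt{\ell+p}\,\|Y\|_\infty)$.
\item[(ii)] If $\Gamma$ takes values in $B\otimes R$, then $(\E\|\Gamma Y\|_\star^2)^{1/2}\le C(\sqrt D\,\|Y\|_2+a\|Y\|_\infty)$.
\item[(iii)] If $L$ has independent centred circular Gaussian entries of variances at most $v$, then $\E\phi(L)\le\E\phi(\sqrt v\,\Gamma)$ for every convex $\phi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Chevet's inequality combined with Gaussian concentration \cite[Secs.~5.2 and~8.7]{Ver}, applied to real and imaginary parts. For (ii), rearranging the entries gives $\|\Gamma Y\|_\star=\sqrt a\,\|\Gamma'(I_b\otimes Y)\|_\infty$ with $\Gamma'$ a Ginibre matrix with $a$ rows. For (iii), write $\sqrt v\,\Gamma$ as $L$ plus an independent centred matrix and use Jensen's inequality.
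\end{proof}

In particular, a Ginibre matrix with $r\ge a/b$ columns and values in any subspace of $B\otimes R$ satisfies
\begin{equation}\label{eq:ginibre}
\E\|\Gamma\|_\star^2\le C(rD+a^2)\le CrD.
\end{equation}

\subsection{The Wishart measurement and the channel estimator}\label{sec:wishart}
Fix an integer $r$ with $a/b\le r\le D$. Let $\Gamma$ be a $D\times r$ Ginibre matrix, let $\nu$ be the law of $W=\Gamma\Gamma^\dagger$, and let $\Omega_k=\int W^{\otimes k}\nu(\rd W)$. By unitary invariance, $\Omega_k$ commutes with $A^{\otimes k}$ for all unitary $A$. This is a polynomial identity in $A$, so it holds for all matrices $A$. Hence
\[
\cW_k(\rd W)=\Omega_k^{-1}W^{\otimes k}\,\nu(\rd W)
\]
is a POVM on the support of $\Omega_k$. We complete it arbitrarily on the kernel. Up to the scale of $W$, it is the pretty good measurement for random states of rank $r$; compare \cite{HHJWY} and \cite[App.~A]{PSTW}.

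Suppose the input is supported on $\cK^{\otimes k}$, where $\cK\subseteq B\otimes R$ has dimension $r$ and projector $\Pi$. The operator $\Omega_k$ commutes with $\Pi^{\otimes k}$. Its restriction to $\cK^{\otimes k}$ is $\int(\Pi W\Pi)^{\otimes k}\nu(\rd W)$, which is positive definite, so the kernel plays no role. Regard $\Gamma$ itself as the outcome. Its density relative to the Ginibre law depends only on $\Gamma_1=\Pi\Gamma$. Therefore:
\begin{enumerate}
\item[(W1)] $\Gamma_1\Gamma_1^\dagger$ is distributed as the outcome of the same measurement defined on $\cK$ with an $r\times r$ Ginibre matrix;
\item[(W2)] $\Gamma_2=(I-\Pi)\Gamma$ is a Ginibre matrix with values in $\cK^\perp$, independent of $\Gamma_1$.
\end{enumerate}

The \emph{Wishart protocol with parameter $r$} sends half of a fresh copy of $\psi$ through each of the $n$ uses and measures $\cW_n$ on the $n$ registers $B\otimes R$. It sets $\hat J=W/n$ and $M=a\tr_B\hat J$, and outputs the channel $\hat\Lambda$ with Choi state $M^{-1/2}\hat JM^{-1/2}$. The matrix $M$ is almost surely invertible because $rb\ge a$.

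\section{Problem setup: devices with quantum memory}\label{sec:setup}

\begin{definition}[Device]
A \emph{device} consists of finite-dimensional systems $\mathsf M_1,\dots,\mathsf M_{n+1}$, an initial state on $\mathsf M_1$, and channels $\mathcal D_k$ from $\mathsf M_k\otimes\C^a$ to $\mathsf M_{k+1}\otimes B$. The $k$-th use applies $\mathcal D_k$, and the learner has no access to the systems $\mathsf M_k$. For a state $\mu$ on $\mathsf M_k$, the \emph{conditional channel} is
\[
\Lambda_{k,\mu}(\rho)=\tr_{\mathsf M_{k+1}}\mathcal D_k(\mu\otimes\rho).
\]
The device is \emph{$\eps$-noisy for $\Lambda$} if $\dd(\Lambda_{k,\mu},\Lambda)\le\eps$ for all $k,\mu$. It has \emph{rank at most $r$} if all the Choi states $J(\Lambda_{k,\mu})$ are supported on one subspace of dimension $r$.
\end{definition}

No bound below depends on the size of the memory. Every device has rank at most $D$, and a device of rank at most $r$ satisfies $a\le rb$. The promise concerns only inputs that are uncorrelated with the memory, and it says nothing about the state in which a use leaves the memory.

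Following \cite{VM}, we call a protocol \emph{robust} if its expected error on every $\eps$-noisy device is bounded by a term that vanishes with $\eps$, the \emph{noise floor}, plus a term that vanishes as $n\to\infty$.

\section{Robustness of collective channel tomography}\label{sec:main}

Fix a device of rank at most $r$, with supporting subspace $\cK$ of dimension $r$. Throughout this section we assume that
\begin{equation}\label{eq:cases}
r=D\qquad\text{or}\qquad a\le b.
\end{equation}
Let $\omega_k$ be the state of the first $k$ registers in the Wishart protocol. Each of its one-register marginals is the Choi state of a conditional channel, so $\omega_k$ is supported on $\cK^{\otimes k}$. In this section $\cW_k$ is the measurement on $\cK^{\otimes k}$ described in (W1), and $W_k$ is its outcome on $\omega_k$. In particular, $W_0=\Gamma\Gamma^\dagger$ for an $r\times r$ Ginibre matrix $\Gamma$. For $k<n$ these measurements occur only in the analysis.

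Let $\mu_k(W)$ be the state of $\mathsf M_k$ conditioned on $W_{k-1}=W$, and let $\sigma_k(W)=J(\Lambda_{k,\mu_k(W)})$. The $k$-th use does not touch the earlier registers, so
\begin{equation}\label{eq:conditional}
\tr_{1,\dots,k-1}\bigl[(\cW_{k-1}(\rd W)\otimes I)\,\omega_k\bigr]=\sigma_k(W)\Pr[W_{k-1}\in\rd W].
\end{equation}

\subsection{The single-register expansion}
Let $(E_\beta)$ be an orthonormal basis of the real space $\operatorname{Herm}(\cK)$, and let $\nabla=\sum_\beta E_\beta\partial_\beta$. For a scalar function $g$, the matrix $\nabla g$ is its gradient. We write $\nabla^j$ for the $j$-th \emph{matrix} power of this differential operator. Thus $\nabla^jg$ takes values in the operators on $\cK$, and $\nabla^je^{i\tr TW}=(iT)^je^{i\tr TW}$.

\begin{lemma}[Dependence on the last register]\label{lem:expansion}
Let $g$ be a smooth function on $\operatorname{Herm}(\cK)$ which, with each of its derivatives, has polynomial growth. For all $k,m\ge1$,
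\[
\int g(W)\,\cW_k(\rd W)=\sum_{j=0}^{m-1}\int\cW_{k-1}(\rd W)\otimes\nabla^jg(W)+\int\cW_k(\rd W)\,\bigl(I\otimes\nabla^mg(W)\bigr).
\]
\end{lemma}

\begin{proof}
For Hermitian $T<I$ put $A=(I-T)^{-1}$. The substitution $\Gamma\mapsto A^{1/2}\Gamma$ in the Gaussian integral gives
\[
\int e^{\tr TW}\cW_k(\rd W)=(\det A)^r\,\Omega_k^{-1}(A^{1/2})^{\otimes k}\,\Omega_k\,(A^{1/2})^{\otimes k}=(\det A)^rA^{\otimes k}.
\]
By analytic continuation the same holds with $iT$ in place of $T$, for every Hermitian $T$. For $g=e^{i\tr TW}$ the lemma is therefore the identity
\[
(I-iT)^{-1}=\sum_{j<m}(iT)^j+(I-iT)^{-1}(iT)^m
\]
in the last tensor factor. Fourier inversion gives the lemma for compactly supported $g$. The general case follows by a smooth cutoff and dominated convergence, since all moments of $\nu$ are finite.
\end{proof}

The terms $j=0,1$ describe a shift of the outcome by the state of the last register. We will make the other terms small by smoothing $g$.

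\subsection{Choosing the smoothing}
Put $q=\max(r,b)$ and $\kappa=a\min(r,b)$, so that $\kappa q=rD$.

\begin{lemma}\label{lem:weight}
There is an operator $S\ge\Pi/\kappa$ on $\cK$ with $\|S^{1/2}\|_\star^2\le2$ such that every Choi state $\sigma$ supported on $\cK$ satisfies
\[
\|S^{-1/2}\sigma^{1/2}\|_2^2\le r,\qquad \|S^{-1/2}\sigma^{1/2}\|_\infty^2\le rb/a.
\]
For $r=D$ one can take $S=I/D$.
\end{lemma}

\begin{proof}
For $r=D$, use $\|\sigma\|_\infty\le b/a$ from Lemma~\ref{lem:diamond}(ii). Otherwise $a\le b$. Let $\sigma_0$ maximise $\log\det_\cK(\sigma+\Pi/\kappa)$ over the Choi states supported on $\cK$, and put $S=\sigma_0+\Pi/\kappa$. Since $\tr_B\Pi\le\min(r,b)I$, we have $\|S^{1/2}\|_\star^2\le2$. The first-order condition at the maximum gives $\tr\sigma S^{-1}\le\tr\sigma_0S^{-1}\le r$. This is the first bound, and it implies the second because $a\le b$.
\end{proof}

Let $s_1,\dots,s_r$ be the eigenvalues of $S$, and write matrices in its eigenbasis. For a parameter $N>0$ put
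\[
\theta=\sqrt{rD/N},\qquad G=G'+G'',
\]
where $G',G''$ are independent copies of $\sqrt N(\Gamma S^{1/2}+S^{1/2}\Gamma^\dagger)$ with $\Gamma$ an $r\times r$ Ginibre matrix. The entries of $G'$ on and above the diagonal are independent, with $\E|G'_{xy}|^2=N(s_x+s_y)$. Lemma~\ref{lem:diamond}(iii) and \eqref{eq:ginibre} give
\begin{equation}\label{eq:ends}
\E\|G\|_\diamond\le CN\theta,\qquad \E\|W_0\|_\diamond\le CrD.
\end{equation}

\subsection{The single-register bound}

\begin{lemma}[One register shifts the outcome by its conditional state]\label{lem:slot}
Suppose $\theta$ is at most a sufficiently small absolute constant. Let $f\colon\operatorname{Herm}(\cK)\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_\diamond$, and put $g(W)=\E f(W+G)$. Then for $1\le k\le n$,
\[
\bigl|\E g(W_k)-\E g\bigl(W_{k-1}+\sigma_k(W_{k-1})\bigr)\bigr|\le C\theta.
\]
\end{lemma}

\begin{proof}
The gradient of $f$ exists almost everywhere and satisfies
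\begin{equation}\label{eq:grad}
|\tr[Z\,\nabla f]|\le\|Z\|_\diamond
\end{equation}
for Hermitian $Z$. The same holds for every $Z$ on $\cK$: multiply $Z$ by a phase that makes the trace real, and take the Hermitian part.

\step{1}{Gaussian integration by parts}
Define $H_{xy}=G'_{xy}/(N(s_x+s_y))$. Let $\tilde H$ be an independent copy of $H$, and put $L_1=H+i\tilde H$. Define $L_2$ from $G''$ in the same way, independently. For a polynomial $p$ and a bounded measurable function $h$,
\[
p(\nabla)\,\E h(W+G')=\E\bigl[p(L_1)\,h(W+G')\bigr].
\]
In each real coordinate this is Gaussian integration by parts, together with the formula $\mathrm{He}_j(z)=\E(z+i\tilde z)^j$ for the Hermite polynomials, where $\tilde z$ is a standard Gaussian. Applying it to both $G'$ and $G''$ gives, for $j\ge2$,
\begin{equation}\label{eq:ibp}
\nabla^jg(W)=\E\bigl[L_2^{j-2}L_1\nabla f(W+G)\bigr]=\E\bigl[L_1^{j-1}\nabla f(W+G)\bigr].
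\end{equation}
The correlation between transposed entries of $H$ cancels against that of $i\tilde H$. Hence $L_1$ and $L_2$ have independent circular entries, of variance $2/(N(s_x+s_y))$.

\step{2}{moments}
Put $\tilde L=S^{-1/2}L_2^\dagger S^{1/2}$. Its $(x,y)$ entry has variance
\[
\frac{2s_y}{Ns_x(s_x+s_y)}\le\frac{2\kappa}N=\frac{2\theta^2}q,
\]
and the entries of $L_1$ obey the same bound. Since $r\le q$, Lemma~\ref{lem:gauss}(i) and (iii) give an absolute constant $C_0$ with
\begin{equation}\label{eq:moments}
\E\|L_1\|_\infty^p\le(C_0\theta)^p,\qquad\E\|\tilde L\|_\infty^p\le(C_0\theta)^p\qquad(p=0,1,\dots,q+1).
\end{equation}
We assume $C_0\theta\le\frac12$.

\step{3}{the terms of order $2\le j\le q+1$}
Let $\sigma$ be any Choi state supported on $\cK$. By \eqref{eq:grad}, \eqref{eq:ibp} and Lemma~\ref{lem:diamond}(iii),
\[
|\tr[\sigma\nabla^jg(W)]|\le\E\|\sigma L_2^{j-2}L_1\|_\diamond\le\E\bigl\|(L_1^\dagger S^{1/2})\,Y\bigr\|_\star,
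\qquad Y=\tilde L^{j-2}S^{-1/2}\sigma^{1/2}.
\]
The matrix $L_1^\dagger S^{1/2}$ is independent of $Y$, and its entries have variance at most $2/N$. Condition on $Y$ and apply Lemma~\ref{lem:gauss}(ii) and (iii). Then Lemma~\ref{lem:weight} and \eqref{eq:moments} give
\[
|\tr[\sigma\nabla^jg(W)]|\le\frac C{\sqrt N}\Bigl(\sqrt{rD}+a\sqrt{rb/a}\Bigr)\,\E\|\tilde L\|_\infty^{j-2}\le C\theta\,2^{-(j-2)}.
\]
This holds for all $W$ and $\sigma$, and the sum over $j$ is at most $C\theta$.

\step{4}{the remainder}
Take $m=q+2$. By \eqref{eq:grad}, \eqref{eq:ibp} and Lemma~\ref{lem:diamond}(i), each entry of $\nabla^mg$ is bounded by $a\,\E\|L_1\|_\infty^{q+1}$. Integrating a function against a POVM gives an operator of norm at most the supremum norm of the function. There are $r^2$ entries and $a\le rb\le q^2$. So the last term of Lemma~\ref{lem:expansion} has operator norm at most
\[
r^2a\,(C_0\theta)^{q+1}\le q^42^{-q}C_0\theta\le C\theta.
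\]

\step{5}{assembling the terms}
Take the expectation of Lemma~\ref{lem:expansion} in the state $\omega_k$ and use \eqref{eq:conditional}. Steps 3 and 4 give
\[
\bigl|\E g(W_k)-\E g(W_{k-1})-\E\tr[\sigma_k(W_{k-1})\nabla g(W_{k-1})]\bigr|\le C\theta.
\]
The second derivative of $g$ in the direction of a Choi state $\sigma$ is $\E[\tr(\sigma H)\tr(\sigma\nabla f)]$. Since $\|\sigma\|_\diamond=1$ and $\|\sigma\|_2\le1$, its absolute value is at most $\E|\tr\sigma H|\le\sqrt{\kappa/N}\le\theta$. Taylor's formula completes the proof.
\end{proof}

\subsection{Adding the registers in temporal order}

\begin{proposition}[Coupling]\label{prop:coupling}
For $\theta$ as in Lemma~\ref{lem:slot}, the outcomes $W_0,\dots,W_n$ can be defined on one probability space so that
\[
W_n=\sum_{k=1}^n\sigma_k(W_{k-1})+W_0+G_0-G_n+\Delta,\qquad\E\|\Delta\|_\diamond\le Cn\theta,
\]
where $G_0$ and $G_n$ each have the law of $G$.
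\end{proposition}

\begin{proof}
Let $G_k$ be a copy of $G$ independent of $W_k$. By Lemma~\ref{lem:slot} and Kantorovich--Rubinstein duality \cite[Ch.~5]{Vil}, the laws of $W_k+G_k$ and of $W_{k-1}+\sigma_k(W_{k-1})+G_{k-1}$ have a coupling with expected distance at most $C\theta$ in $\|\cdot\|_\diamond$. By disintegration, it lifts to a coupling of the pairs $(W_{k-1},G_{k-1})$ and $(W_k,G_k)$. Join these couplings into a Markov chain and sum the $n$ differences.
\end{proof}

\subsection{The main result}

\begin{theorem}[Tomography of a device with quantum memory]\label{thm:main}
Let $r=ab$, or let $a\le b$ and $1\le r\le ab$. Run the Wishart protocol with parameter $r$ on any device of rank at most $r$. Its output can be coupled with random memory states $\mu_1,\dots,\mu_n$, where $\E\mu_k$ is the state of the memory before use $k$, so that
\begin{equation}\label{eq:main}
\E\,\dd\Bigl(\hat\Lambda,\ \frac1n\sum_{k=1}^n\Lambda_{k,\mu_k}\Bigr)\le C\sqrt{\frac{rab}n}.
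\end{equation}
Consequently, if $\dd(\Lambda_{k,\mu},\Lambda)\le\eps_k$ for all $k$ and $\mu$, then
\[
\E\,\dd(\hat\Lambda,\Lambda)\le\frac1n\sum_{k=1}^n\eps_k+C\sqrt{\frac{rab}n}.
\]
\end{theorem}

\begin{proof}
Take $N=n$, so that $\theta=\sqrt{rab/n}$. Since $\dd\le1$ for channels, we may assume that $\theta$ is small. Put $\mu_k=\mu_k(W_{k-1})$ and $\bar J=\frac1n\sum_k\sigma_k(W_{k-1})$. Proposition~\ref{prop:coupling} and \eqref{eq:ends} give
\[
\E\|W_n-n\bar J\|_\diamond\le Cn\theta,\qquad\text{and hence}\qquad\E\|W_n\|_\diamond\le Cn.
\]
By (W1) and (W2), the outcome of the protocol can be realised as $W=(\Gamma_1+\Gamma_2)(\Gamma_1+\Gamma_2)^\dagger$ with $\Gamma_1\Gamma_1^\dagger=W_n$. Lemma~\ref{lem:diamond}(iii) gives $\|\Gamma_1\|_\star^2=\|W_n\|_\diamond$. With \eqref{eq:ginibre} and Cauchy--Schwarz,
\[
\E\|W-W_n\|_\diamond\le2\,\E\|\Gamma_1\|_\star\|\Gamma_2\|_\star+\E\|\Gamma_2\|_\star^2\le Cn\theta.
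\]
Thus $e=\|\hat J-\bar J\|_\diamond$ satisfies $\E e\le C\theta$.

It remains to account for the normalisation. Lemma~\ref{lem:diamond}(ii) gives $\|M-I\|_\infty\le e$, so $\|M^{1/2}-I\|_\infty\le\min(e,\sqrt e)$. Since $\hat J=M^{1/2}J(\hat\Lambda)M^{1/2}$ and $\|J(\hat\Lambda)\|_\diamond=1$,
\[
\|\hat J-J(\hat\Lambda)\|_\diamond\le2\|M^{1/2}-I\|_\infty+\|M^{1/2}-I\|_\infty^2\le3e.
\]
This proves \eqref{eq:main}. The last claim follows from the triangle inequality.
\end{proof}

\begin{remark}[Meaning of the coupling]
Each $\mu_k$ is the state of the memory conditioned on a measurement of the earlier registers. These measurements need not be compatible, so the joint law of the $\mu_k$ is a mathematical construction and not an observed history. Two consequences do not refer to it. The estimate is close to the convex hull of the conditional channels, and for a device without memory it is close to the average of the $n$ channels applied.
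\end{remark}

\subsection{Low-rank targets with noise of any rank}
For norms weaker than the diamond norm we can afford more smoothing.

\begin{corollary}\label{cor:norms}
Run the Wishart protocol with parameter $D$ on any device that is $\eps$-noisy for $\Lambda$.
\begin{enumerate}
\item[(i)] Let $t\ge1$, and let $\|\cdot\|'$ be a norm on Hermitian operators with $\|Z\|'\le\min(\|Z\|_\diamond,\,t\|Z\|_\infty)$. If $n\ge CtD$, then
\[
\E\|\hat J-J(\Lambda)\|'\le2\eps+C\sqrt{tD/n}.
\]
\item[(ii)] If $\Lambda$ has Kraus rank at most $r_0$, then $\hat J$ and $r_0$ determine a channel $\tilde\Lambda$ with
\[
\E\,\tfrac12\|J(\tilde\Lambda)-J(\Lambda)\|_1\le2\eps+C\sqrt{r_0ab/n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Proposition~\ref{prop:coupling} with $r=D$, $S=I/D$ and $N=nD/t$, so that $\theta=\sqrt{tD/n}$. Lemma~\ref{lem:gauss}(i) gives $\E\|G\|_\infty\le C\sqrt N$ and $\E\|W_0\|_\infty\le CD$. Bound these terms using $t\|\cdot\|_\infty$ and the others using $\|\cdot\|_\diamond$. The total is at most $2\eps+C\theta+Ct(\sqrt N+D)/n\le2\eps+C\theta$.

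(ii) We may assume $n\ge Cr_0D$. Let $\|\cdot\|'$ be the sum of the $\min(2r_0,D)$ largest singular values, and let $\tilde\Lambda$ minimise $\|J(\tilde\Lambda)-\hat J\|'$ over channels of Kraus rank at most $r_0$. Then $\|J(\tilde\Lambda)-J(\Lambda)\|_1=\|J(\tilde\Lambda)-J(\Lambda)\|'\le2\|\hat J-J(\Lambda)\|'$. Apply (i) with $t=2r_0$.
\end{proof}

\section{Beyond the square-root rate: robustness at the Heisenberg limit}\label{sec:heis}

In this section $d=a=rb$, and $\Lambda$ has Kraus rank $r$. The device may have any rank. With $E=\C^r$, we can write $\Lambda=\Lambda_U$ for a unitary $U\colon\C^d\to B\otimes E$, where $\Lambda_U(\rho)=\tr_E[U\rho U^\dagger]$.

\begin{theorem}[Heisenberg limit with quantum memory]\label{thm:heis}
For every $n$ there is a protocol with at most $n$ uses that has the following guarantee. For every boundary channel $\Lambda$, every $\eps\ge0$ and every device that is $\eps$-noisy for $\Lambda$, it outputs a boundary channel $\hat\Lambda$ with
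\[
\E\,\dd(\hat\Lambda,\Lambda)\le C\Bigl(\eps+\frac{d^2}n\Bigr).
\]
\end{theorem}

The protocol repeatedly improves an estimate $\Lambda_V$. Applying $V^\dagger$ before every use turns the device into one with input $B\otimes E$. Its target is $\Lambda'=\Lambda_{UV^\dagger}$, and the current estimate becomes $\tr_E$. Write $R=B'\otimes E'$, so that $\psi=\psi_{BB'}\otimes\psi_{EE'}$, and let $P=\psi_{BB'}\otimes I_{E'}$. Then $P$ is a projector on $B\otimes R$ with $\tr_BP=I/b$, and
\begin{equation}\label{eq:choiboundary}
J(\tr_E)=P/r,\qquad J(\Lambda')=U_0PU_0^\dagger/r,\qquad U_0=(UV^\dagger)^{\mathsf T}\text{ acting on }R.
\end{equation}

\subsection{An algebra adapted to the diamond norm}\label{sec:algebra}
For $X$ on $R$ put $\tau(X)=I_{B'}\otimes\frac1b\tr_{B'}X$ and $X^\circ=X-\tau(X)$. The map $\tau$ is an average of unitary conjugations, so it contracts $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Also,
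\begin{equation}\label{eq:jones}
PXP=\tau(X)P=P\tau(X).
\end{equation}
Hence the operators $Q=X_0+\sum_jX_jPY_j$, with all $X_j,Y_j$ acting on $R$, form an algebra. Define two norms on it by infima over such representations:
\begin{align*}
|Q|_\infty&=\inf\Bigl\{\|X_0\|_\infty+\sum_j\|X_j\|_\infty\|Y_j\|_\infty\Bigr\},\\
|Q|_1&=\inf\Bigl\{\|X_0\|_1+\sum_j\min\bigl(\|X_j\|_1\|Y_j\|_\infty,\ \|X_j\|_\infty\|Y_j\|_1\bigr)\Bigr\}.
\end{align*}

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(i)] $|QQ'|_\infty\le|Q|_\infty|Q'|_\infty$ and $|QQ'|_1\le\min(|Q|_1|Q'|_\infty,\ |Q|_\infty|Q'|_1)$.
\item[(ii)] $QP=XP$ for a unique $X$ on $R$, and $\|X\|_\infty\le|Q|_\infty$.
\item[(iii)] $|\tr QZ|\le|Q|_1\|Z\|_\diamond/d$ for every $Z$ on $B\otimes R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $(XPY)(X'PY')=X\tau(YX')PY'$ and the contractivity of $\tau$. In (ii), take $X=X_0+\sum_jX_j\tau(Y_j)$. It is unique because $X=b\tr_B(XP)$.

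For (iii), by singular value decomposition and taking adjoints, it suffices to treat $Q=uv^\dagger$ and $Q=uv^\dagger PY$, where $u,v\in R$ are unit vectors and $\|Y\|_\infty\le1$. The first case is immediate from the definition of $\|Z\|_\diamond$. For the second, let $\varrho=\tau(vv^\dagger)$, which is a state on $R$. By \eqref{eq:jones},
\[
(uv^\dagger P)^\dagger(uv^\dagger P)=\varrho P\le\varrho.
\]
So $uv^\dagger P=uu^\dagger O\varrho^{1/2}$ for a contraction $O$ on $B\otimes R$. Therefore $|\tr QZ|\le\|\varrho^{1/2}YZuu^\dagger\|_1\le\|Z\|_\diamond/d$, since $\|\varrho^{1/2}Y\|_2\le1$ on $R$.
\end{proof}

For a channel $\Phi$ from $B\otimes E$ to $B$, define the $d\times d$ matrix
\[
F(\Phi)=d\,\tr_B[J(\Phi)P].
\]
Then $F(\tr_E)=I$. Lemma~\ref{lem:algebra}(iii) with $Q=Puv^\dagger$ gives
\begin{equation}\label{eq:Flip}
\|F(\Phi)-F(\Phi')\|_\infty\le\|\Phi-\Phi'\|_\diamond.
\end{equation}

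\subsection{The echo measurement}
Fix $\alpha\in(0,1]$ and $\zeta\in\{1,-i\}$. For a complex matrix $A$ on $R$ put
\[
K(A)=\zeta\,(\sin A)^\circ P-\bar\zeta\,P(\sin A)^\circ.
\]
This is an entire function of $A$. It is anti-Hermitian when $A$ is Hermitian. The \emph{echo measurement} with $m$ uses proceeds as follows.
\begin{enumerate}
\item Prepare a pointer in $L^2(\operatorname{Herm}(R))$ with wave function $\varphi(A)\propto\exp(-d\tr A^2/(4\alpha^2))$.
\item For each use, prepare a fresh $\psi$ on $B\otimes E\otimes R$. Apply $e^{K(A)}$ to $B\otimes R$, controlled by the position $A$ of the pointer. Send $B\otimes E$ through the device. Apply $e^{-K(A)}$ to the output and $R$, and discard them.
\item Measure the momentum $Y\in\operatorname{Herm}(R)$ of the pointer, with Fourier kernel $e^{-i\tr AY}$.
\end{enumerate}
We analyse one use at a complex value of the position. Write $\im X=(X-X^\dagger)/(2i)$.

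\begin{lemma}[One use]\label{lem:oneuse}
Let $A,T$ be Hermitian with $t=\|T\|_1\le1$, and let $K=K(A-iT)$. For every channel $\Phi$ from $B\otimes E$ to $B$, the number
\[
z(\Phi)=\tr\bigl[e^{-K}\,(\Phi\otimes\id)(e^K\psi e^{K^\dagger})\,e^{-K^\dagger}\bigr]
\]
satisfies
\[
0\le z(\Phi)\le1+\frac4d\tr\bigl[T\im(\bar\zeta F(\Phi)^\circ)\bigr]+\frac{Ct}d\,(\|A\|_\infty+t)\,\|\Phi-\tr_E\|_\diamond.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\min(1,\|A\|_\infty+t)$.

\step{1}{the generator}
We have
\[
\|\sin(A\pm iT)\|_\infty\le C\lambda,\qquad\|\sin(A+iT)-\sin(A-iT)-2iT\|_1\le C\lambda t.
\]
If $\lambda<1$, both bounds follow from the power series. If $\lambda=1$, they follow from $\|e^{is(A\pm iT)}\|_\infty\le e^{|s|t}$ for real $s$ and from Duhamel's formula. Put $K'=K(A+iT)=-K^\dagger$ and $Q_1=2i(\zeta T^\circ P-\bar\zeta PT^\circ)$. Then
\[
|K|_\infty,\ |K'|_\infty\le C\lambda,\qquad|Q_1|_1\le8t,\qquad|K'-K-Q_1|_1\le C\lambda t.
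\]

\step{2}{the exponentials}
Let $Q=e^{-K^\dagger}e^{-K}$, so that $Q-I=\int_0^1e^{sK'}(K'-K)e^{-sK}\,\rd s$. By Lemma~\ref{lem:algebra}(i), the exponentials in this integral, and also $e^K$, are within $C\lambda$ of $I$ in $|\cdot|_\infty$. By Lemma~\ref{lem:algebra}(ii), $e^KP=XP$ for an operator $X$ on $R$ with $\|X-I\|_\infty\le C\lambda$. Using Lemma~\ref{lem:algebra}(i) again,
\begin{equation}\label{eq:Qbound}
|X^\dagger(Q-I)X-Q_1|_1\le C\lambda t.
\end{equation}

\step{3}{the cancellation}
The operator $K$ does not act on $E$, so $z(\tr_E)=1$. Put $Z=J(\Phi)-J(\tr_E)$, so that $\tr_BZ=0$. Since $P|\psi\rangle=|\psi\rangle$, we have $e^K|\psi\rangle=X|\psi\rangle$, and $X$ acts only on the reference. Hence
\[
z(\Phi)-1=\tr[X^\dagger QXZ]=\tr[X^\dagger(Q-I)XZ].
\]
By \eqref{eq:Qbound} and Lemma~\ref{lem:algebra}(iii), this differs from $\tr Q_1Z$ by at most $C\lambda t\|Z\|_\diamond/d$. Finally, writing $F=F(\Phi)-I$,
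\[
\tr Q_1Z=\frac{2i}d\tr\bigl[T^\circ(\zeta F^\dagger-\bar\zeta F)\bigr]=\frac4d\tr\bigl[T\im(\bar\zeta F(\Phi)^\circ)\bigr].\qedhere
\]
\end{proof}

\begin{proposition}[Accuracy of the echo]\label{prop:echo}
Let the device be $\eps$-noisy for $\Lambda'$. Let $0<\eta\le2$ satisfy $\eps\le\eta$ and $\|\Lambda'-\tr_E\|_\diamond\le\eta$. Take $m=\lceil d^2/(\alpha^2\eta)\rceil$. For every initial state of the memory, with probability at least $0.99$,
\[
\Bigl\|\frac d{2m}Y-\im\bigl(\bar\zeta F(\Lambda')^\circ\bigr)\Bigr\|_\infty\le C(\eps+\alpha\eta).
\]
\end{proposition}

\begin{proof}
Purify the device and keep all discarded systems. Before the last measurement, the joint wave function is $\varphi(A)\Xi(A)$. The vector $\Xi(A)$ is entire in $A$ and bounded whenever $\im A$ is bounded. Shifting the contour and applying Plancherel's theorem gives, for Hermitian $T$,
\begin{equation}\label{eq:laplace}
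\E e^{2\tr TY}=\int|\varphi(A-iT)|^2\,\|\Xi(A-iT)\|^2\,\rd A=e^{d\tr T^2/(2\alpha^2)}\;\E_A\|\Xi(A-iT)\|^2,
\end{equation}
where $A$ has the Gaussian density $|\varphi|^2$.

Fix $A$ and $T$, and put $K=K(A-iT)$. The number $\|\Xi(A-iT)\|^2$ is the trace of the operator obtained by applying, to the initial memory state, the successive maps
\[
\mu\longmapsto\tr_{BR}\bigl[e^{-K}(\mathcal D_k\otimes\id)(\mu\otimes e^K\psi e^{K^\dagger})\,e^{-K^\dagger}\bigr].
\]
Each map is completely positive and sends a state $\mu$ to an operator of trace $z(\Lambda_{k,\mu})$. Therefore
\[
\|\Xi(A-iT)\|^2\le\prod_k\sup_\mu z(\Lambda_{k,\mu}).
\]

Put $F_\zeta=\im(\bar\zeta F(\Lambda')^\circ)$, and take $T=\pm\alpha vv^\dagger$ for a unit vector $v$. By \eqref{eq:Flip}, $\|F(\Lambda_{k,\mu})^\circ-F(\Lambda')^\circ\|_\infty\le4\eps$. Also $\|\Lambda_{k,\mu}-\tr_E\|_\diamond\le3\eta$, and $m\alpha^2\eta\le2d^2$. Lemma~\ref{lem:oneuse} and \eqref{eq:laplace} now give
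\[
\E\exp\Bigl(2\tr\Bigl[T\Bigl(Y-\frac{2m}dF_\zeta\Bigr)\Bigr]\Bigr)
\le\exp\Bigl(\frac{16m\alpha\eps}d+Cd\Bigr)\,\E_Ae^{Cd\|A\|_\infty/\alpha}
\le\exp\Bigl(\frac{16m\alpha\eps}d+Cd\Bigr).
\]
The last step uses that $\|A\|_\infty$ has mean at most $C\alpha$ and is sub-Gaussian with variance parameter $\alpha^2/d$.

Apply Markov's inequality and take a union bound over both signs and over a $\frac14$-net of at most $9^{2d}$ unit vectors. The norm of a Hermitian matrix is at most twice its largest quadratic form, in absolute value, on the net. So with probability at least $0.99$,
\[
\Bigl\|\frac d{2m}Y-F_\zeta\Bigr\|_\infty\le8\eps+\frac{Cd^2}{\alpha m}\le8\eps+C\alpha\eta.\qedhere
\]
\end{proof}

\subsection{Improving an estimate}
Besides the diamond norm we use the weaker error
\[
h(V)=r\,\|J(\Lambda)-J(\Lambda_V)\|_\infty.
\]
By Lemma~\ref{lem:diamond}(ii), $h(V)\le\|\Lambda-\Lambda_V\|_\diamond$.

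\begin{lemma}[Refinement]\label{lem:refine}
There is an absolute constant $C_1\ge10$ with the following property. Let the device be $\eps$-noisy for $\Lambda$, and let $0<\eta\le2$ be at least $\eps$ and at least $\|\Lambda-\Lambda_V\|_\diamond$. Given $V$, $\eta$ and $\alpha\in(0,1]$, one can use the device $O(d^2/(\alpha^2\eta))$ times and find a unitary $V'$ such that, with probability at least $0.98$ for every initial memory state,
\[
\|\Lambda-\Lambda_{V'}\|_\diamond\le C_1\bigl(\eps+\alpha\eta+h(V)^2\bigr).
\]
\end{lemma}

\begin{proof}
The echo measurements with $\zeta=1$ and $\zeta=-i$ estimate the imaginary and real parts of $F(\Lambda')^\circ$. With probability at least $0.98$, they give a matrix $\hat F$ with $\|\hat F-F(\Lambda')^\circ\|_\infty\le C(\eps+\alpha\eta)$.

Let $w=\tau(U_0)$, with polar decomposition $w=u|w|$, where $u$ is a unitary acting only on $E'$. By \eqref{eq:choiboundary} and \eqref{eq:jones}, $F(\Lambda')=U_0w^\dagger$ and $\tau(F(\Lambda'))=ww^\dagger$. With $P'=U_0PU_0^\dagger$ we have $P(I-P')P=(I-ww^\dagger)P$. Hence
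\[
\|I-|w|\|_\infty\le\|I-ww^\dagger\|_\infty=\|(I-P')P\|_\infty^2\le\|P-P'\|_\infty^2=h(V)^2.
\]
It follows that
\[
\|I+\hat F-U_0u^\dagger\|_\infty\le\gamma,\qquad\gamma=2h(V)^2+C(\eps+\alpha\eta).
\]
Let $\hat U$ be a unitary nearest to $I+\hat F$ in operator norm, and put $V'=\hat U^{\mathsf T}V$. Then $V'$ is within $2\gamma$ of $(U_0u^\dagger)^{\mathsf T}V=\bar uU$. Since $\bar u$ acts only on $E$, this unitary is a dilation of $\Lambda$. So $\|\Lambda-\Lambda_{V'}\|_\diamond\le4\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heis}]
All distances in this proof are in $\|\cdot\|_\diamond$. Put $\eta_0=1/(18C_1)$, $\alpha=\eta_0^2/2$ and $\eta_j=2^{-j}\eta_0$. The protocol will not depend on $\eps$. In its analysis we may assume $\eps\le\eta_0^2$, since otherwise the bound is trivial. Fix an integer $\ell\ge1$.

We use the standard majority rule. Suppose a procedure returns a channel within $\eta/6$ of $\Lambda$ with probability at least $0.9$, conditionally on any history. Repeat it $s$ times, and select a candidate that is within $\eta/3$ of more than half of the candidates, if there is one. Except with probability $e^{-cs}$, more than half of the runs succeed. In that case such a candidate exists and is within $\eta/2$ of $\Lambda$. All our guarantees hold for every initial memory state, so they hold conditionally on any history.

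\step{1}{a first estimate}
Apply Corollary~\ref{cor:norms}(i) with the norm $r\|\cdot\|_\infty$ and $t=r$, noting that $rD=d^2$. Choose $V$ to minimise $\|\hat J-J(\Lambda_V)\|_\infty$. With $n_0=Cd^2$ uses and $C$ large enough,
\[
\E h(V)\le4\eps+O(d/\sqrt{n_0})\le\eta_0/20.
\]
So $h(V)\le\eta_0$ with probability at least $0.95$. Now apply Lemma~\ref{lem:refine} with $\eta=2$. With overall probability at least $0.9$, the result has error at most $C_1(\eps+2\alpha+\eta_0^2)\le\eta_0/6$. The majority rule with $O(\ell)$ repetitions gives $V_0$ with error at most $\eta_0$, except with probability $2^{-\ell}$.

\step{2}{halving the error}
For $j=0,\dots,\ell-1$, run Lemma~\ref{lem:refine} from $V_j$ with $\eta=\eta_j$, and apply the majority rule to $O(\ell-j)$ repetitions. Accept the selected candidate as $V_{j+1}$ if its channel is within $2\eta_j$ of $\Lambda_{V_j}$. Otherwise keep $V_j$.

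Suppose $V_j$ has error at most $\eta_j$ and $\eps\le\eta_0\eta_j$. Then $C_1(\eps+\alpha\eta_j+\eta_j^2)\le\eta_j/6$, and any candidate with error at most $\eta_j/2$ passes the acceptance test. So $V_{j+1}$ has error at most $\eta_{j+1}$, except with probability $4^{-(\ell-j)}$.

\step{3}{expected error and cost}
If $V_j$ has error at most $\eta_j$, the acceptance test ensures that $V_\ell$ has error at most $\eta_j+\sum_{i\ge j}2\eta_i\le5\eta_j$, whatever happens later. Let $j_*$ be the first $j<\ell$ with $\eps>\eta_0\eta_j$, or $j_*=\ell$ if there is none. Distinguishing cases by the first failure before round $j_*$ gives
\[
\E\|\Lambda-\Lambda_{V_\ell}\|_\diamond\le2\cdot2^{-\ell}+\sum_{j<j_*}5\eta_j4^{-(\ell-j)}+5\eta_{j_*}\le C(2^{-\ell}+\eps).
\]
The number of uses is $O(\ell d^2)+\sum_{j<\ell}O((\ell-j)2^jd^2)=O(2^\ell d^2)$. Take the largest $\ell$ for which this is at most $n$. If there is none, then $n=O(d^2)$ and any output satisfies the bound.
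\end{proof}

\section{Can the bounds be improved? Optimality and weaker promises}\label{sec:lower}

\begin{proposition}[Optimality of both terms]\label{prop:optimal}
Let $0\le\eps\le\frac12$. The following hold for every protocol, adaptive or not.
\begin{enumerate}
\item[(i)] For every $n$, the worst-case expected error over all channels and all $\eps$-noisy devices is at least $\eps$. Over boundary channels it is at least $\eps\sqrt{1-\eps^2}$.
\item[(ii)] For $\delta$ below an absolute constant, expected error $\delta$ requires $\Omega(rab/\delta^2)$ uses for Kraus rank at most $r$ when $2a\le rb$ and $r\le ab$. It requires $\Omega(a^2/\delta)$ uses for boundary channels.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose a channel $\Lambda_0$ is within distance $\eps$ of both $\Lambda_+$ and $\Lambda_-$. The device that always applies $\Lambda_0$ is $\eps$-noisy for both. By the triangle inequality, the expected error for one of them is at least $\frac12\dd(\Lambda_+,\Lambda_-)$. For the first claim, take the constant channels with outputs $\operatorname{diag}(\frac12\pm\eps,\frac12\mp\eps,0,\dots)$ and their midpoint. For the second, take $\Lambda_0=\tr_E$, and let $\Lambda_\pm$ be $\tr_E$ followed by the unitary $\operatorname{diag}(e^{\pm i\phi},e^{\mp i\phi},1,\dots)$, where $\phi=\arcsin\eps$. Then $\dd(\Lambda_\pm,\Lambda_0)=\eps$ and $\dd(\Lambda_+,\Lambda_-)=\sin2\phi$.

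(ii) A noiseless device is $\eps$-noisy. Expected error $\delta$ gives error at most $3\delta$ with probability at least $2/3$. For that task with identical uses, these are the lower bounds of \cite[Thm.~1.2]{CGOYZ}.
\end{proof}

Our promise uses the diamond distance, and it applies to every state of the memory. Neither feature can simply be dropped. The second example below is the channel version of the example with exact marginals in \cite{VM}.

\begin{proposition}[Two promises that are too weak]\label{prop:weak}
\begin{enumerate}
\item[(i)] If each conditional Choi state is only promised to be within trace distance $1/a$ of $J(\Lambda)$, every protocol has worst-case expected diamond error at least $1/2$. The same holds if the joint Choi state of the $n$ uses is only promised to be within quantum Wasserstein distance $n/a$ of $J(\Lambda)^{\otimes n}$.
\item[(ii)] If each use is only promised to equal $\Lambda$ on average over the memory, every protocol has worst-case expected error at least $1/6$.
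\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lambda_0$ always output $|0\rangle$.

(i) Let $\Lambda_1$ measure its input in the standard basis, and output $|1\rangle$ on the first outcome and $|0\rangle$ otherwise. The two Choi states are at trace distance $1/a$, while $\dd(\Lambda_0,\Lambda_1)=1$. The Wasserstein distance is additive on product states \cite{DMTL}. So under either promise, the device $\Lambda_0$ is allowed for both targets.

(ii) Let the device toss one fair coin and output its value at every use. Its average channel $\Lambda$ is at distance $1/2$ from $\Lambda_0$, and with probability $1/2$ the device behaves exactly as $\Lambda_0$. A protocol with error $x$ on the noiseless device $\Lambda_0$ therefore has error at least $\frac12(\frac12-x)$ on this one. One of these two numbers is at least $1/6$.
\end{proof}

\section{Discussion and open questions}\label{sec:open}

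For general channels and for boundary channels, a quantum memory in the device costs no more, up to constants, than a fixed error of the same size. In the first case even the coefficient of the noise floor is unchanged. The two proofs use the temporal order of the device differently. The first conditions on a collective measurement of the past. The second conditions on a complex position of the pointer, which makes the probes a product.

\subsection*{Open questions}
\begin{enumerate}
\item \textbf{Low-rank targets with high-rank noise.} Can a target of Kraus rank $r$ be learned to diamond error $O(\eps+\sqrt{rab/n})$ from every $\eps$-noisy device? Theorem~\ref{thm:main} needs the rank bound on the whole device, and Corollary~\ref{cor:norms} uses a weaker distance.
\item \textbf{Inputs larger than outputs.} Condition \eqref{eq:cases} is used only for the last bound in Lemma~\ref{lem:weight}. Does Theorem~\ref{thm:main} hold when $a>b$ and $r<ab$?
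\item \textbf{Noise in the learner.} We have not bounded gate counts or allowed errors in the learner's storage. Can the same rates be reached when the reference systems and the pointer are noisy too?
\item \textbf{Learning the memory.} Our protocols estimate one use of the device. Can similar methods learn its correlations across several consecutive uses at the optimal rate, without resets?
\end{enumerate}

\end{document}
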